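\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Ag}{\mathcal A}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\menu}{\mathcal M}
\newcommand{\Pre}{\mathrm{Pre}}
\renewcommand{\phi}{\varphi}

\title{Big, and bound together: Tractable joint norms for anonymous game structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Model checking the norm compliance logic \textsc{nchatl} on anonymous game structures, given by their tables of action counts, is known to take polynomial time when the number of actions is fixed and norms restrict each agent separately. We extend this result to \emph{joint} norms, which constrain several agents at once. Norms that tie the actions of agents together by partial bijections are tractable for any number of actions. For a fixed number of actions, so are nested quotas, arbitrary norms on disjoint groups of bounded size, and norms from a finite language that expresses none of three small patterns. The last condition is exact unless $\mathsf P=\mathsf{NP}$. For every finite set of relations added to the individual norms, one-step strategic ability is in $\mathsf P$, $\mathsf{NP}$-complete or $\Sigma_2^p$-complete, and we determine which.
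\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (\textsc{atl}) \cite{AHK} describes what coalitions of agents can bring about. Its models have a transition for every joint action, so they grow exponentially with the population. If transitions are described by Boolean formulas instead, even one-step ability is $\Sigma_2^p$-complete \cite{LMO}. One way around both problems is \emph{anonymity}: when only the number of agents taking each action matters, a table indexed by these numbers suffices \cite{roles}. Symbolic and parameterized models of this kind are studied in \cite{DG}.

Differences between agents can be brought back through \emph{normative systems}, or social laws \cite{ST}, and by asking what happens when only some agents \emph{comply} \cite{AHW}. Pedersen, Dyrkolbotn and Ka\'zmierczak \cite{PDK} introduced the logic \textsc{nchatl} for this purpose. Their main theorem says that model checking it on anonymous structures takes polynomial time, even if every agent has its own forbidden actions. Their algorithm runs through all sets of actions, whose number is treated as a constant.

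The norms of \cite{PDK} address one agent at a time. Many rules are not of this form: at most one agent may use a channel, a crew must rest together, an apprentice must follow a master. Norms on joint actions have been considered for ordinary game structures, see e.g.\ \cite{BD}. On anonymous structures they raise a new difficulty. The options left to the other agents now depend on \emph{who} in the coalition did what, so a move can no longer be summarized by its action counts.

We prove two theorems. Theorem~\ref{thm:main} extends polynomial model checking to several classes of joint norms. Its first part contains the theorem of \cite{PDK} and needs no bound on the number of actions. Its second part covers much richer norms when that number is fixed. Theorem~\ref{thm:tri} classifies one-step ability for every finite language of joint norms, over a fixed set of actions and used together with the individual norms of \cite{PDK}. Unless $\mathsf P=\mathsf{NP}$, Theorem~\ref{thm:main} covers all the tractable languages.

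The closest classification we know is that of Bulatov and Marx \cite{BM}, which extends the Boolean case \cite{CSS}. They determine the constraint languages for which one can efficiently find a solution with prescribed value counts. In our setting this is the ability of the grand coalition, and we adapt their structural analysis. Proper coalitions have a different boundary: some of their tractable languages become $\mathsf{NP}$-complete, and the hard ones rise to $\Sigma_2^p$.

Section~\ref{sec:bg} gives the definitions. Section~\ref{sec:tract} presents the semantics, an example and the algorithm. Section~\ref{sec:hard} proves the classification, and Section~\ref{sec:concl} concludes.

\section{Formal Background}\label{sec:bg}

We keep the language of \cite{PDK}:
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\lor\phi\mid\coal C{\bigcirc}\phi\mid\coal C\Box\phi\mid\coal C\phi\,\mathcal U\phi\mid\langle C\rangle\phi .
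\]
Here $C$ is a coalition. The operator $\coal C$ expresses strategic ability, and $\langle C\rangle\phi$ says that $\phi$ holds when $C$ is the set of complying agents.

\subsection{Anonymity}

A \emph{joint action} of a set $V$ of agents is a map $\rho:V\to D$ into a set of actions. Its \emph{profile} is $\#\rho=\sum_{v\in V}e_{\rho(v)}$, where $e_a\in\mathbb N^D$ is the unit vector of action $a$. We write $P_k(D)$ for the set of vectors in $\mathbb N^D$ with sum $k$. For $E\subseteq D$, let $F(E)=\sum_{a\in E}F_a$. Sets of profiles are added elementwise.

\begin{definition}
An anonymous game structure, or \textsc{1rcgs}, $H$ consists of agents $\Ag=\{1,\dots,n\}$, a finite set $Q$ of states labelled with propositions, a finite non-empty set $D_q$ of actions for each state, and a successor $\delta(q,F)\in Q$ for each $q\in Q$ and $F\in P_n(D_q)$.
\end{definition}

As in \cite{PDK}, the agents and the table of $\delta$ are listed explicitly. We will use that $|P_k(D_q)|\le|P_n(D_q)|\le(n+1)^{|D_q|}$ for $k\le n$.

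\subsection{Joint normative systems}

A \emph{constraint} has one of two forms. The first is $R(v_1,\dots,v_k)$, where the $v_i$ are agents, possibly repeated, and $R$ is a relation on actions given by its tuples. We call it a \emph{ban} if $k=1$, and a \emph{tie} if $R$ is the graph of a partial injection. The second form is a \emph{quota}, which gives integer lower and upper bounds on the number of agents in a \emph{team} $T$ who take an action $a$. The agents mentioned by a constraint form its \emph{scope}. Quotas are \emph{nested} if any two of their teams are disjoint or comparable by inclusion.

A \emph{norm} on a set of agents is a finite set of constraints. The joint actions satisfying it are \emph{legal}. Its \emph{components} are the connected components of the hypergraph of scopes.

\begin{definition}
A joint normative system $\eta$ assigns a satisfiable norm $\eta(q)$ on $\Ag$ to each state $q$. For $A\subseteq\Ag$, a constraint is in force under $A$-compliance if its scope lies in $A$. The set of maps $\Ag\to D_q$ satisfying the constraints of $\eta(q)$ in force is denoted by $L^A(q)$.
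\end{definition}

The normative systems of \cite{PDK} are those consisting of bans. For a set $L$ of joint actions, we write $\#L$ for its set of profiles. Its projections on an agent, a pair and a set of agents are $L_v$, $L_{uv}$ and $L_K$.

\subsection{Norm languages}

Fix a set $D$ of $m$ actions. A \emph{language} is a finite set $\Gamma$ of relations on $D$. A \emph{$\Gamma$-norm} consists of arbitrary bans and of constraints with relations from $\Gamma$. We say that $\Gamma$ \emph{expresses} $R$ if $R$ is the projection of the legal set of some $\Gamma$-norm on distinct agents. Conjunctions and projections of expressible relations are expressible, by using fresh auxiliary agents for each conjunct. Equality need not be expressible.

\begin{definition}
Corners, parities and switches are, respectively, the relations
\[
\{00,10,01\},\qquad\{000,011,101,110\},\qquad\{aaa,abb,ccc\}.
\]
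In the first two, $0$ and $1$ name two distinct actions, chosen separately for each coordinate. In the third, $a,b,c$ are distinct actions. A language is tame if it expresses no corner, no parity and no switch.
\end{definition}

\section{Tractable joint norms for anonymous game structures}\label{sec:tract}

A coalition may do anything that has a legal completion, and it must be prepared for every such completion. This is how interdependent actions are treated in the general concurrent game models of Li and Ju \cite{LJ}.

\begin{definition}
Let $L$ be a non-empty set of joint actions of $V$, and let $C$ be a coalition. A $C$-move is an element $\sigma$ of $L_{C\cap V}$. Its outcome set is
\[
O_\sigma=\{\#\rho\mid\rho\in L\text{ extends }\sigma\}.
\]
The menu $\menu_C(L)$ is the set of all outcome sets of $C$-moves.
\end{definition}

Under $A$-compliance, a strategy $s$ for $C$ picks a $C$-move $s(q)$ of $L^A(q)$ at each state. Its computations are the sequences $q_0q_1\dots$ with $q_{i+1}\in\delta(q_i,O_{s(q_i)})$. We put $H,\eta,A,q\models\coal C\gamma$ if, for some such strategy, all computations from $q$ satisfy the temporal formula $\gamma$ in the usual sense. We put $H,\eta,A,q\models\langle B\rangle\phi$ if $H,\eta,B,q\models\phi$. The propositional clauses are standard.

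For bans, $O_\sigma$ consists of the sums of $\#\sigma$ with the legal profiles of the other agents. This is the one-step semantics computed by the procedure \texttt{enforce} of \cite{PDK}.\footnote{The displayed definition of outcomes in \cite{PDK} admits every legal full profile that dominates $\#\sigma$. We follow their procedure, which agrees with \textsc{atl}. For bans, the other reading needs only the legal profiles of $C$ and of $\Ag$, and the proof of Lemma~\ref{lem:ties} computes these too.}

\subsection{Example}\label{sec:ex}

Suppose that $n\ge2$ agents can send or wait. The next state satisfies $\mathit{idle}$, $\mathit{sent}$ or $\mathit{clash}$ according as none, one or several of them send. The quota ``at most one agent sends'' makes the following formula true:
\[
\langle\Ag\rangle\Big(\coal\emptyset{\bigcirc}\neg\mathit{clash}\land\coal\Ag{\bigcirc}\mathit{idle}\land\bigwedge_{v\in\Ag}\coal{\{v\}}{\bigcirc}\mathit{sent}\Big).
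\]
No system of bans does so. By the first conjunct some agent would be forbidden to send, and by the second everybody would be allowed to wait. That agent could then not enforce $\mathit{sent}$.

For a second example, let actions $1$ and $2$ be two kinds of work, and let $3$ be rest. The \emph{crew} relation $x\approx y$ says that both agents work or both rest. The \emph{imitation} relation is $x=y$. Each is tame on its own, as we will see. Together they express a switch, through $x\in\{1,3\}$, $x\approx y$ and $y=z$. Here $x$ decides whether $y$ and $z$ get to make a common choice.

\subsection{Characterizing legal profiles and joint actions}

In this subsection $D$ is a fixed set of $m$ actions. A \emph{Hall set} for $k$ agents is a set of the form
\[
\{F\in P_k(D)\mid F(E)\le\beta_E\text{ for all }E\subseteq D\},\qquad\beta_E\in\{0,\dots,k\}.
\]
There are at most $(k+1)^{2^m}$ of them. For bans, a description of this kind is obtained in \cite{PDK} by a matching argument, as in \cite{BFH}. We extend it using the flow model for cardinality constraints \cite{Regin,ZP}.

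\begin{lemma}\label{lem:hall}
If $L\neq\emptyset$ is the legal set of a norm on $k$ agents consisting of bans and nested quotas, then $\#L$ is a Hall set.
\end{lemma}

\begin{proof}
Add the set $V$ of all $k$ agents as a team. By merging quotas and adding trivial ones, we may assume that there is exactly one quota for each team $T$ and action $a$. Given $F\in P_k(D)$, form a network on a hub $h$, the agents, the pairs $(T,a)$ and the actions. It has the following arcs:
\begin{itemize}
\item $h\to v$ with bounds $[1,1]$, for each agent $v$;
\item $v\to(T,a)$ with bounds $[0,1]$, if $T$ is the least team containing $v$ and $a$ is not banned for $v$;
\item $(T,a)\to(T',a)$, where $T'$ is the least team properly containing $T$, and $(V,a)\to a$, each bounded by the quota of its tail;
\item $a\to h$ with bounds $[F_a,F_a]$.
\end{itemize}
Integer circulations correspond to legal joint actions with profile $F$. By Hoffman's theorem \cite{Hof}, one exists iff, for every set of nodes, the lower bounds of the entering arcs sum to at most the upper bounds of the leaving arcs.

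The arcs that depend on $F$ all end in $h$, so those crossing a given cut cross it in the same direction. Each condition therefore reads $F(E)\le\beta$ or $F(E)\ge\beta$, with $\beta$ independent of $F$. The latter is equivalent to $F(D\setminus E)\le k-\beta$. Thus $\#L$ is defined by upper bounds on the sums $F(E)$, and we may tighten these to $\beta_E=\max_{F\in\#L}F(E)$.\qed
\end{proof}

We turn to $\Gamma$-norms. The next lemma and the first part of Lemma~\ref{lem:modes} are in essence the structure found by Bulatov and Marx \cite{BM}. We derive it directly from the forbidden patterns.

\begin{lemma}\label{lem:binary}
Suppose that $\Gamma$ expresses no corner and no parity.
\begin{enumerate}
\item Every expressible binary relation is a union of products $X_j\times Y_j$, with the $X_j$ pairwise disjoint and the $Y_j$ pairwise disjoint.
\item An expressible relation is the conjunction of its unary and binary projections.
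\item Given a satisfiable $\Gamma$-norm with legal set $L$, we can compute all $L_v$, all $L_{uv}$ and a member of $L$ in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If the relation contains three pairs of a $2\times2$ product, it contains the fourth, since otherwise bans would cut out a corner. So each connected component of its bipartite graph is complete.

(2) Suppose that $t\notin R$ satisfies all these projections. Project on a minimal set of coordinates on which $t$ is still excluded. There are at least three, and for each of them some tuple of the projection differs from $t$ only there. On the first three coordinates, call the value of $t$ zero and the changed value one, and ban all other values. Fix the remaining coordinates as in $t$.

The resulting ternary relation contains $100$, $010$ and $001$, but not $000$. Fixing the third coordinate to $0$ and applying (1) excludes $110$. In the same way $101$ and $011$ are excluded. The projection on the first two coordinates contains $00$, $10$ and $01$, hence also $11$, so $111$ is present. Exchanging the names in one coordinate gives a parity, a contradiction.

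(3) Since bans can fix actions, it suffices to decide satisfiability. By (2), replace each constraint with its unary and binary projections, and intersect relations on the same agents. Now eliminate the agents in turn. For an agent $v$, take the conjunction of the constraints involving $v$ and project $v$ away. The result is expressible, so it may again be replaced with its unary and binary projections. These are found by trying each action of $v$, after which the other agents are constrained independently. The norm is satisfiable iff no empty relation appears.\qed
\end{proof}

\begin{lemma}\label{lem:modes}
Suppose that $\Gamma$ expresses no corner and no parity, and let $L\ne\emptyset$ be the legal set of a given $\Gamma$-norm. In polynomial time we can find a partition of the agents into blocks $K$ with $L=\prod_KL_K$, and for each block a number $s$ and partitions $L_v=S_{v,1}\cup\dots\cup S_{v,s}$, $v\in K$, into non-empty sets, such that
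\begin{equation}\label{eq:modes}
L_K\subseteq\bigcup_{j=1}^s\ \prod_{v\in K}S_{v,j}.
\end{equation}
Here $s\ge2$ whenever $|K|\ge2$. If $\Gamma$ is tame, equality holds in \eqref{eq:modes}.
\end{lemma}

We call the indices $j$ the \emph{modes} of the block. The action of any one member determines the mode.

\begin{proof}
Call distinct agents $u,v$ \emph{linked} if $L_{uv}\ne L_u\times L_v$. Lemma~\ref{lem:binary}(1) then partitions $L_v$ into at least two sets, the \emph{$u$-cells} of $v$. For $\rho\in L$, the action $\rho(u)$ determines the $u$-cell containing $\rho(v)$. The relation ``in the same $u$-cell'' is expressed by two copies of the norm that share only $u$.

Any two cells of $v$ are disjoint or comparable. Otherwise there are a $u$-cell $E$, a $w$-cell $E'$ and actions $a\in E\setminus E'$, $b\in E\cap E'$, $c\in E'\setminus E$. Require $x,y\in\{a,c\}$ and $z\in\{a,b,c\}$, with $x,z$ in the same $u$-cell and $y,z$ in the same $w$-cell. The projection on $(x,y)$ is $\{aa,ac,cc\}$, a corner.

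So if $v$ is linked to some agent, its maximal cells partition $L_v$ into at least two sets. Let $\mu_v(\rho)$ be the maximal cell containing $\rho(v)$. This function is not constant on $L$, and it is determined by $\rho(u)$ for every $u$ linked to $v$. Hence two distinct agents linked to $v$ are linked to each other. Being equal or linked is therefore an equivalence relation, and we take its classes as blocks. Lemma~\ref{lem:binary}(2) gives $L=\prod_KL_K$. For a block with one agent, put $s=1$.

Let $u,v$ be in a larger block, and suppose $\mu_u(\rho)=\mu_u(\rho')$. This set is a $w$-cell of $u$ for some $w$ in the block. So some $\rho''\in L$ agrees with $\rho$ at $u$ and with $\rho'$ at $w$, whence $\mu_v(\rho)=\mu_v(\rho'')=\mu_v(\rho')$. By symmetry, all the functions $\mu_v$ of a block induce the same partition of $L$. Numbering the maximal cells accordingly gives \eqref{eq:modes}. All these objects are computable by Lemma~\ref{lem:binary}(3).

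Finally, suppose that \eqref{eq:modes} is strict. By Lemma~\ref{lem:binary}(2), there are distinct $u,v\in K$, a mode $j$ and actions $a\in S_{v,j}$, $b'\in S_{u,j}$ with $(b',a)\notin L_{uv}$. Choose $b$ with $(b',b)\in L_{uv}$, so that $b\in S_{v,j}$, and choose $c\in L_v\setminus S_{v,j}$. The actions $a,b,c$ lie in three different $u$-cells of $v$, while $S_{v,j}$ is a $w$-cell for some $w$. Require $x\in\{a,c\}$ and $y,z\in\{a,b,c\}$, with $x,y$ in the same $w$-cell and $y,z$ in the same $u$-cell. This expresses a switch.\qed
\end{proof}

\begin{remark}\label{rem:tame}
Conversely, $\Gamma$ is tame if all its non-empty legal sets are products of unions of the form \eqref{eq:modes}. Binary projections are then as in Lemma~\ref{lem:binary}(1), which excludes corners. Pairwise independent agents never share a block with several modes, so they are independent, which excludes parities. The agents of a switch would share a block, and fixing the first would make the other two independent.

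For instance, fix a partition of $D$, and allow every relation saying that the class of $y$ is the image of the class of $x$ under a partial injection. In each component, the class of one agent determines all classes, and the agents are otherwise independent. So this language is tame. Ties and the crew relation are special cases.
\end{remark}

\subsection{Tractable model checking}

A coalition can have exponentially many moves. We show that for the norms above its menu is small, and that the menu can be built without listing the moves. Two rules suffice, both immediate from the definition.

\begin{proposition}\label{prop:rules}
If $L$ and $L'$ concern disjoint sets of agents, then
\[
\menu_C(L\times L')=\{O+O'\mid O\in\menu_C(L),\ O'\in\menu_C(L')\}.
\]
If $B$ is a set of profiles that meets $\#L$, then
\[
\menu_C(\{\rho\in L\mid\#\rho\in B\})=\{O\cap B\mid O\in\menu_C(L)\}\setminus\{\emptyset\}.
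\]
\end{proposition}

We store outcome sets explicitly and remove duplicates after every step. An outcome set has at most $|P_n(D_q)|$ elements. Hence a step takes polynomial time whenever the menus involved have polynomially many members.

\begin{lemma}\label{lem:ties}
If $\eta(q)$ consists of bans and ties, then $\menu_C(L^A(q))$ can be computed in polynomial time, with no bound on $|D_q|$.
\end{lemma}

\begin{proof}
In a component of the constraints in force, the action of any one agent determines all the others. So the component has at most $|D_q|$ legal joint actions, which we find by propagation. Its menu consists of singletons if it meets $C$, and of a single set otherwise. Combine the components one at a time by the first rule. Every intermediate menu consists of sets $\{F\}+Y$ with a common $Y$, where $F$ is a profile of a fixed number of agents. It thus has at most $|P_n(D_q)|$ members.\qed
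\end{proof}

Now fix a set $D$ of $m$ actions, a number $\kappa$ and a tame language $\Gamma$ on $D$. Call a norm \emph{admissible} if each of its components is of at least one of these kinds:
\begin{enumerate}
\item[(i)] it has at most $\kappa$ agents, with arbitrary constraints;
\item[(ii)] its constraints are bans and nested quotas;
\item[(iii)] its constraints form a $\Gamma$-norm.
\end{enumerate}

\begin{lemma}\label{lem:menu}
If $D_q\subseteq D$ and $\eta(q)$ is admissible, then $\menu_C(L^A(q))$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Drop the constraints not in force, and ban $D\setminus D_q$ for all agents. The norm remains admissible and satisfiable. The menu of a component of kind (i) is found by enumeration.

For kind (ii), process the teams from small to large. For a team $T$, combine its maximal proper subteams and its remaining agents one at a time by the first rule. Then impose the quotas on $T$ by the second rule. Each intermediate menu belongs to a norm of bans and nested quotas. Fixing a $C$-move only adds bans, so all members of the menu are Hall sets by Lemma~\ref{lem:hall}. There are at most $(n+1)^{2^m}$ of them.

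Split the components of kind (iii) into blocks by Lemma~\ref{lem:modes}. Each product $\prod_{v\in K}S_{v,j}$ is the legal set of a norm of bans, so we can compute its menu for any coalition. If $K$ meets $C$, every move determines the mode, and $\menu_C(L_K)$ is the union of the menus of these products. If $K$ misses $C$, its menu has one member, the union of the profile sets of the products.

It remains to combine all these pieces, one at a time, by the first rule. At any stage, each member of the current menu has the form $Y+O+O'$, where:
\begin{itemize}
\item $Y$ is the contribution of the blocks missing $C$. It is the same for all members.
\item $O$ is the contribution of the components of kind (ii) and the blocks meeting $C$. Once the move is fixed, these agents are subject to bans and nested quotas only. So $O$ is a Hall set, for a number of agents that depends only on the stage.
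\item $O'$ is the contribution of the components of kind (i). It is a sum of at most $n$ subsets of $\{0,\dots,\kappa\}^D$. There are $\lambda=2^{(\kappa+1)^m}$ such subsets, and the sum depends only on how often each occurs.
\end{itemize}
Every intermediate menu therefore has at most $(n+1)^{2^m+\lambda}$ members.\qed
\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:main}
Deciding whether $H,\eta,A,q\models\phi$ takes time polynomial in the sizes of $H$, $\eta$ and $\phi$ in each of the following cases.
\begin{enumerate}
\item[(a)] All norms consist of bans and ties. The number of actions is arbitrary.
\item[(b)] All actions come from a fixed set $D$, and all norms are admissible for a fixed $\kappa$ and a fixed tame language $\Gamma$ on $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each occurrence of a strategic operator $\coal C$ is evaluated under one set $B$ of complying agents. This set is given by the nearest enclosing compliance operator, or is $A$ if there is none. Lemmas~\ref{lem:ties} and~\ref{lem:menu} provide the corresponding menus at all states. From them we compute in polynomial time, for any $Z\subseteq Q$,
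\[
\Pre(Z)=\{q'\mid\delta(q',O)\subseteq Z\text{ for some }O\in\menu_C(L^B(q'))\}.
\]
The semantics is that of a finite game in which one player picks an outcome set and the other picks a profile in it. So the standard fixed point characterizations \cite{AHK} apply. Let $X,X'$ be the sets of states satisfying $\psi,\psi'$. Then $\coal C{\bigcirc}\psi$ holds exactly on $\Pre(X)$, $\coal C\Box\psi$ on the greatest fixed point of $Z\mapsto X\cap\Pre(Z)$, and $\coal C\psi\,\mathcal U\psi'$ on the least fixed point of $Z\mapsto X'\cup(X\cap\Pre(Z))$. Each fixed point is reached within $|Q|$ iterations.\qed
\end{proof}

\section{The limits of tractable norms}\label{sec:hard}

Fix $D$ and $\Gamma$. Let $\textsc{Enforce}(\Gamma)$ be the problem of deciding $H,\eta,\Ag,q\models\coal C{\bigcirc}p$, where all states have action set $D$ and all norms are $\Gamma$-norms.

Our reductions use one state with a norm and two absorbing successors, exactly one of which satisfies $p$. The profiles leading to the other are \emph{bad}, and $C$ \emph{wins} if some outcome set contains no bad profile. Since $D$ is fixed, the table can be written down in polynomial time provided that badness is decidable in polynomial time.

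\subsection{Reading information from profiles}

Expressing a relation may take auxiliary agents, whose actions also enter the profile. We need a way to recover information despite them.

A \emph{probe} on $S\subseteq D$ is a $\Gamma$-norm with a distinguished agent, whose legal set has exactly one member $t_a$ for each action $a\in S$ of that agent, and no other members. Let $p(a)$ be the profile of the remaining agents in $t_a$. The probe \emph{separates} $a$ and $b$ if $p(a)\ne p(b)$. A pair $\{a,b\}$ is \emph{readable} if some probe on it separates $a$ and $b$.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item If $t_a$ and $t_b$ differ at an undistinguished agent of a probe on $S$, then some probe on $S$ separates $a$ and $b$.
\item If $\Gamma$ expresses a bijection between two pairs of actions, both are readable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $v$ be that agent. If $p(a)=p(b)$, glue two copies of the probe along $v$ and the distinguished agent. The new probe has $p'(s)=2p(s)-e_{t_s(v)}$, so it separates $a$ and $b$.

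(2) Let the bijection be expressed on agents $u,v$. Among legal $t,t'$ with $t(u)\ne t'(u)$, choose two at least Hamming distance. Confine each agent to its actions in $t$ and $t'$. A third legal joint action would be strictly closer to both, and would differ from one of them at $u$. So there is none, and we have a probe with either $u$ or $v$ distinguished. Apply (1).\qed
\end{proof}

A \emph{meter} for a $\Gamma$-norm is a probe on some $S$, together with a list of agents of the norm whose legal actions lie in $S$. The list may contain repetitions. The \emph{reading} of the meter at $\rho$ is the sum of $p(\rho(v))$ over the list. For a separating probe on $\{0,1\}$, the reading determines how many entries of the list play $1$.

\begin{lemma}\label{lem:meter}
A $\Gamma$-norm with a constant number of meters can be extended by new agents and constraints, in polynomial time, so that each legal $\rho$ has exactly one legal extension. From the profile of this extension, $\#\rho$ and all readings can be computed in polynomial time.
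\end{lemma}

\begin{proof}
Choose a polynomially bounded $M$ exceeding the number of agents and every coordinate of every possible reading. For each entry $v$ of the $j$th list, attach $M^j$ fresh copies of the $j$th probe, with $v$ as distinguished agent. If the readings are $G_1,G_2,\dots$, the new profile is $\#\rho+\sum_jM^jG_j$. Read its coordinates in base $M$.\qed
\end{proof}

The new agents will always be outside $C$. We may therefore define badness in terms of $\#\rho$ and the readings. Profiles that do not arise from legal joint actions can be treated arbitrarily.

\subsection{Hard languages}

\begin{lemma}\label{lem:switch}
If $\Gamma$ expresses a switch, but no corner and no parity, then the problem $\textsc{Enforce}(\Gamma)$ is $\mathsf{NP}$-hard.
\end{lemma}

\begin{proof}
Take a norm expressing $\{aaa,abb,ccc\}$ on $(x,y,z)$. Banning $b$ for $y$ gives a bijection on $\{a,c\}$, so this pair is readable.

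We also need a probe on $\{a,b,c\}$ separating $a$ and $b$. The agents $x,y,z$ lie in one block of Lemma~\ref{lem:modes}, which has exactly two modes, $x=a$ and $x=c$. Fix legal actions for all agents outside the block. Choose legal $t_a,t_b$ with $y=a$ and $y=b$ at least Hamming distance, and any legal $t_c$ with $y=c$. Confine each agent to its actions in these three. Different modes use disjoint actions, so only $t_c$ remains in the mode $x=c$. In the mode $x=a$ only actions of $t_a$ and $t_b$ are used, and by minimality only these two joint actions remain. This is a probe with $y$ distinguished. As $t_a(z)\ne t_b(z)$, Lemma~\ref{lem:probe}(1) gives the probe we need.

We reduce from Independent Set. Given a graph on $\{1,\dots,h\}$ and a number $k$, take a copy of the switch on $(x_i,y_i,z_i)$ for each vertex $i$, and let $C=\{x_1,\dots,x_h\}$. A move amounts to an arbitrary set $I=\{i\mid x_i\text{ plays }a\}$. The other agents can then make $J=\{i\mid y_i\text{ plays }b\}$ any subset of $I$.

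For each of the weights $w(i)=1,i,i^2$, install two meters, listing respectively $x_i$ and $y_i$ exactly $w(i)$ times. The first reveals $w(I)=\sum_{i\in I}w(i)$. Up to a known constant, the second reads
\[
w(I)\big(p(a)-p(c)\big)+w(J)\big(p(b)-p(a)\big),
\]
so it reveals $w(J)$. We thus know $|I|$ and $|J|$. If $|J|=2$, we also know $J$, from its sum and its sum of squares. Declare a profile bad if $|I|<k$ or $J$ is an edge. Then $C$ wins iff there is an independent set of size at least $k$.\qed
\end{proof}

\begin{lemma}\label{lem:three}
If $\Gamma$ expresses a corner, then some corner is expressed by a $\Gamma$-norm with exactly three legal joint actions.
\end{lemma}

\begin{proof}
Among all $\Gamma$-norms expressing a corner, say on $(x,y)$, take one whose legal set $L$ is smallest. The \emph{type} of a member of $L$ is its value on $(x,y)$. Suppose that $t,t'\in L$ have the same type and $t(v)\ne t'(v)$. Let $s,s'\in L$ have the other two types.

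Confining every agent to its actions in $t,s,s'$ preserves the corner, so it removes nothing from $L$. Hence $L_v=\{t(v),s(v),s'(v)\}$ and $t'(v)\in\{s(v),s'(v)\}$. Symmetrically $t(v)\in\{s(v),s'(v)\}$. It follows that $L_v=\{t(v),t'(v)\}$.

Fixing $y=0$ makes $L$ smaller, so the resulting projection on $(x,v)$ is not a corner. Thus, if one of the types $00$ and $10$ occurs with both actions of $v$, so does the other. The same holds for $00$ and $01$. The type of $t$ occurs with both, and hence all types do. Fixing $v$ now gives a smaller legal set that still projects on the corner, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:sigma}
If $\Gamma$ expresses a corner or a parity, then $\textsc{Enforce}(\Gamma)$ is $\Sigma_2^p$-hard.
\end{lemma}

\begin{proof}
\emph{A blocking problem.} We are given a graph on $W$, a number $k\ge2$ and sets $B_1,\dots,B_{2r}\subseteq W$. The question is whether we can choose exactly $r$ of the sets so that their union meets every $k$-clique.

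This is $\Sigma_2^p$-hard, by reduction from the truth of $\exists x_1\dots x_r\,\forall\bar y\,\neg\psi$, where $\psi$ is a 3-\textsc{cnf} with $k\ge2$ clauses \cite{Sto}. Following Karp \cite{Karp}, take the occurrences of literals as vertices, and join two if they are in different clauses and not complementary. Add disjoint $k$-cliques $K_1,\dots,K_r$. For each $i$ and each truth value of $x_i$, form the set consisting of $K_i$ and the occurrences falsified by that value. To meet every $K_i$, a choice of $r$ sets must encode an assignment to $x_1,\dots,x_r$. Some $k$-clique avoids these sets iff the assignment extends to one satisfying $\psi$. For later use we also add an isolated $(k-1)$-clique, disjoint from all the sets.

\smallskip\noindent
\emph{A game with conflicts.} Consider agents playing $0$ or $1$, where two agents \emph{in conflict} may not both play $1$. The \emph{left} agents are $c_1,\dots,c_{2r}$, who form $C$, and $u_w$ for $w\in W$. The \emph{right} agents are $v_e$ for the edges $e$. Put $v_e$ in conflict with $u_w$ if $w\in e$, and with $c_h$ if $e$ meets $B_h$. Let $i$ and $j$ be the numbers of left and right agents playing $1$. An outcome is bad if
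\[
i<r,\quad\text{or}\quad i>r+|W|,\quad\text{or}\quad(i,j)=\Big(r+|W|-k,\tbinom k2\Big).
\]
If fewer than $r$ members of $C$ play $1$, the others reach a bad outcome by all playing $0$. If more than $r$ do, they reach one with all $u_w$ playing $1$ and all $v_e$ playing $0$. If exactly $r$ do, only the third condition can hold. It requires $\binom k2$ edges that avoid the chosen sets and lie within the $k$ vertices whose agents play $0$. This is possible iff some $k$-clique avoids the chosen sets.

So $C$ wins iff the blocking instance is positive. It remains to implement the game with $\Gamma$. Write $\deg u$ for the number of conflicts of an agent $u$.

\smallskip\noindent
\emph{Implementation by a parity.} Fixing one coordinate of a parity gives a bijection between the other two, so its three pairs are readable. Confine the left agents to the first pair and the right agents to the second. For each conflict $uv$, use the parity to make a fresh agent $z_{uv}$ play $\rho(u)\oplus\rho(v)$. Five meters give $i$, $j$ and the three sums in
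\[
\sum_{u\text{ left}}\rho(u)\deg u+\sum_{v\text{ right}}\rho(v)\deg v-\sum_{uv}\rho(z_{uv}).
\]
This quantity is twice the number of violated conflicts. Declare a profile bad if the quantity is zero and $(i,j)$ is bad. The winning moves of $C$ are then those of the game.

\smallskip\noindent
\emph{Implementation by a corner.} Take the norm of Lemma~\ref{lem:three}, with its corner on $(x,y)$. Confine the left agents to the pair of $x$ and the right agents to the pair of $y$. Impose each conflict by a fresh copy of the norm. Legal joint actions then correspond bijectively to conflict-free assignments.

Let $f$ and $f'$ be the vectors $e_1-e_0$ for the left and the right pair. Let $d$ and $d'$ be the changes in the profile of the auxiliary agents of one copy when its type goes from $00$ to $10$ and to $01$, respectively. Up to a known constant, $\#\rho$ equals
\[
\sum_{u\text{ left}}\rho(u)\,(f+d\deg u)+\sum_{v\text{ right}}\rho(v)\,(f'+d'\deg v).
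\]
If the left pair is readable, two meters give both $i$ and the first sum. If it is not, then $d=0$, since fixing $y=0$ yields a probe with $p(1)-p(0)=d$. The first sum then equals $if$. The same holds on the right. Hence we can recover $(i,j)$ and implement the game, unless both pairs are unreadable and $f,f'$ are linearly dependent, that is, $f'=\pm f$.

If $f'=-f$, the corner is $\{a,b\}^2\setminus\{ba\}$ for some $a,b$. Imposing it in both directions expresses equality on $\{a,b\}$. The pair is then readable by Lemma~\ref{lem:probe}(2), so this case does not arise.

There remains the case $f'=f$ and $d=d'=0$. Now conflicts can be imposed between any two agents confined to the common pair, and the profile reveals how many of these agents play $1$. We use a different game, with only the agents $c_h$ and $u_w$. Put $u_w$ in conflict with $u_{w'}$ if $w,w'$ are distinct and non-adjacent, and with $c_h$ if $w\in B_h$. An outcome is bad if the number of ones is below $r$ or at least $r+k$. If $C$ plays fewer than $r$ ones, the others all play $0$. If it plays more, they play $1$ on the isolated $(k-1)$-clique. If it plays exactly $r$, a bad outcome is reachable iff some $k$-clique avoids the chosen sets.\qed
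\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:tri}
Let $\Gamma$ be a finite language on a fixed set of actions, used together with arbitrary bans.
\begin{enumerate}
\item If $\Gamma$ is tame, model checking all of \textsc{nchatl} under $\Gamma$-norms is in $\mathsf P$.
\item If $\Gamma$ expresses a switch, but no corner and no parity, then $\textsc{Enforce}(\Gamma)$ is $\mathsf{NP}$-complete.
\item If $\Gamma$ expresses a corner or a parity, then $\textsc{Enforce}(\Gamma)$ is $\Sigma_2^p$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:main}(b), and the lower bounds are Lemmas~\ref{lem:switch} and~\ref{lem:sigma}. For membership in $\Sigma_2^p$, guess a legal joint action and check all legal joint actions that agree with it on $C$.

In part 2, guess a legal joint action and fix the actions of $C$ by bans. It suffices to compute $\#L$ for the resulting legal set $L$, which we do by the recursion of \cite{BM}. By Lemma~\ref{lem:modes}, $\#L$ is the sum of the sets $\#L_K$, and these are immediate for blocks with one agent. For a larger block, take the union over its modes. For each mode, confine the block to that mode, fix legal actions for all other agents, recurse, and subtract the profile of the fixed agents. Each call makes at most $nm$ further calls, and in each of them $\max_v|L_v|$ is smaller. The depth is below the constant $m$, so the time is polynomial.\qed
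\end{proof}

All three cases occur. Remark~\ref{rem:tame} gives tame languages. With two actions, ``at most one of $u,v$ sends'' is a corner, so quotas that are not nested are hard even for teams of two.

The language $\{\approx,=\}$ of Section~\ref{sec:ex} falls under part 2. In each component the agents jointly choose between work and rest, and the groups connected by equalities then choose independently. Binary projections are therefore as in Lemma~\ref{lem:binary}(1), and pairwise independent agents are independent. So there is no corner and no parity. For this language the legal profiles can be listed in polynomial time, and yet strategic ability is $\mathsf{NP}$-complete.

We finish by showing that the bound on the number of actions in Theorem~\ref{thm:main}(b) is unlikely to be removable.

\begin{proposition}
Suppose that model checking takes polynomial time, with no bound on the number of actions, for bans together with quotas on disjoint teams of two agents. Then $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{O(\log^3n)})$.
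\end{proposition}

\begin{proof}
Take an instance of Vertex Cover with $h\ge2$ vertices and bound $k$. Name the vertices by bit strings of length $\ell=\lceil\log_2h\rceil$. The actions are $\mathsf{in}$, $\mathsf{out}$ and the elements of $\{1,\dots,\ell\}^2\times\{0,1\}^2$. For a vertex $g$, let $T_g=\{(i,j,g_i,g_j)\mid i,j\le\ell\}$. If $g\notin\{g',g''\}$, then $T_g\not\subseteq T_{g'}\cup T_{g''}$, as we see by choosing $i,j$ with $g_i\ne g'_i$ and $g_j\ne g''_j$.

Each vertex has a team $\{c_g,o_g\}$, in which at most one agent may play $\mathsf{in}$. The agents $c_g$ form $C$ and are confined to $\{\mathsf{in},\mathsf{out}\}$. The agent $o_g$ is confined to $T_g\cup\{\mathsf{in}\}$. A profile $F$ is bad if $F_{\mathsf{out}}<h-k$, or if $F(T_{g'}\cup T_{g''})=0$ for some edge $g'g''$.

Let $I$ be the set of $g$ such that $c_g$ plays $\mathsf{in}$. The first condition says that $|I|>k$. If $I$ is a vertex cover, the second condition fails, since $o_g$ plays in $T_g$ for each $g\in I$. If $I$ misses an edge $g'g''$, the agents $o_g$ with $g\in I$ can all avoid $T_{g'}\cup T_{g''}$ while the remaining $o_g$ play $\mathsf{in}$, which is bad. So $C$ wins iff there is a vertex cover of size at most $k$. The table has at most $(2h+1)^{4\ell^2+2}=2^{O(\log^3h)}$ entries per state.\qed
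\end{proof}

\section{Conclusion}\label{sec:concl}

Polynomial model checking on anonymous game structures does not require norms to address one agent at a time. It extends to ties for any number of actions. For a fixed number of actions, it also extends to nested quotas, small groups and tame languages, which may be mixed on disjoint sets of agents. In each case a coalition has only polynomially many outcome sets, however many moves it has. Among finite languages used together with arbitrary bans, tameness is necessary unless $\mathsf P=\mathsf{NP}$.

Two questions remain. The exponent in Theorem~\ref{thm:main}(b) grows quickly with $m$ and $\kappa$, and we have not tried to optimize it. Also, the completeness results concern one-step ability. In the two hard cases, the fixed point algorithm places the full logic in $\mathsf P^{\mathsf{NP}}$ and $\mathsf P^{\Sigma_2^p}$ respectively, but we have not determined its exact complexity there.

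\end{document}
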